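# The Minimax Complexity of Mixing Proximal, Polar and Subgradient Oracles in Composite Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A norm regularizer can be accessed through its proximal map, its polar operator or its subgradients. Each oracle has its own family of algorithms, and gradient sliding gives all three families the optimal count of gradient evaluations. We ask whether an algorithm can do better by combining the oracles, for instance by adding a few proximal steps to a conditional gradient method, or by doing most of its work with cheap approximate calls. We determine the minimax error in high dimension, up to absolute constants, for every combination of budgets. For convex losses, no combination improves on the best single oracle, and calls whose error is well above the target accuracy do not reduce the order of the exact calls needed. For strongly convex losses the gains can multiply, and it is optimal to spend the proximal calls last. The lower bounds hold for randomized and parallel algorithms with unrestricted queries and outputs. They rest on a construction that grows the unit ball and the dual unit ball of a hard norm together.

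## 1 Introduction

We consider the composite problem

$$\min_{x\in\mathcal X}F(x)=l(x)+r(x), \tag{1}$$

where $\mathcal X$ is a Euclidean space, the loss $l$ is convex with $L$-Lipschitz gradient, and $r$ is a norm. The lasso, the overlapping group lasso and trace norm minimization have this form.

Algorithms for (1) differ mainly in what they ask of $r$. Accelerated proximal gradient (PG) methods use $O(1/\sqrt\epsilon)$ proximal maps ([Beck and Teboulle, 2009]; [Nesterov, 2013]). Generalized conditional gradient (GCG) methods use $O(1/\epsilon)$ polar operators, which are often much cheaper [Yu *et al.*, 2017]. Subgradients may be cheaper still, but $O(1/\epsilon^2)$ of them are used. Gradient sliding lets the last two families work with only $O(1/\sqrt\epsilon)$ gradients of $l$ ([Lan, 2016]; [Lan and Zhou, 2016]). Our starting point is [Cheung and Lou, 2015], which obtains this saving for gauge regularizers with approximate polar operators.

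That work aims to reduce the total cost of solving (1), and it leaves the larger question open. Since all three oracles describe the same regularizer, why commit to one? The usual lower bounds give no reason to do so. The standard hard instances for conditional gradient and subgradient methods have isotropic quadratic losses, so a single proximal call solves them exactly.

We settle this question. Suppose that a solution satisfies $\|x^*\|\le R$ and $r(x^*)\le\Lambda$, that $r$ is $M$-Lipschitz, and that $\{r\le\Lambda\}$ has radius at most $D$. Allow $N$ gradient calls, $P$ proximal calls, $T$ polar calls and $S$ subgradient calls. Let calls to the last three oracles be free if they have relative error $\eta$. Under a mild nondegeneracy condition, we prove that the minimax error is

$$\Theta\left(\frac{LR^2}{N^2}+\min\left\{\frac{LR^2}{P^2},\ \frac{MR}{P},\ \frac{LD^2}{T},\ \frac{MD}{\sqrt T},\ \frac{MR}{\sqrt S},\ \eta\Lambda\right\}\right). \tag{2}$$

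No term involves two budgets. Thus, whatever the prices of the oracles, sliding with one well-chosen oracle is optimal among all hybrid algorithms. We also determine the strongly convex rate, in which a product of two gains does appear.

The main contribution is the lower bound. It needs one family of norms that resists all three oracles, each at its own rate and in any adaptive order. The matching algorithm is assembled from known techniques.

## 2 Background

### 2.1 Problem Class and Oracles

Write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its unit ball and $r^\circ$ for the dual norm of $r$. The letters $c,C$ denote positive absolute constants. An instance of (1) belongs to our class if, for all $x$ and some minimizer $x^*$,

$$\frac{\Lambda}{D}\|x\|\le r(x)\le M\|x\|,\qquad \|x^*\|\le R,\qquad r(x^*)\le\Lambda. \tag{3}$$

These conditions already imply $\|x^*\|\le D$ and $r(x^*)\le MR$, so the natural range is $R\le D$ and $\Lambda\le MR$. If both are equalities, $r$ is a known multiple of $\|\cdot\|$. To stay away from this case, we assume throughout that

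$$D\ge 2R,\qquad MR\ge2\Lambda. \tag{4}$$

We describe the three oracles together. A *query* is a pair $(y,h)$, where $y\neq0$ and $h:[0,\infty)\to[0,\infty]$ is closed, convex and nondecreasing with $h(0)=0$. We set $h=+\infty$ on negative numbers. An *exact reply* consists of vectors $a,b$ and scalars $s,t\ge0$ such that

$$y=sa+tb,\qquad t\in\partial h(s), \tag{5}$$

$$r(a)\le1,\qquad r^\circ(b)\le1,\qquad\langle a,b\rangle=1. \tag{6}$$

There are three types of queries.

- A **subgradient** query has $h=0$. Then $t=0$, $s=r(y)$ and $b\in\partial r(y)$.
- A **polar** query has $h=\infty$ on $(0,\infty)$. Then $s=0$, $t=r^\circ(y)$, and $a$ maximizes $\langle y,\cdot\rangle$ over $\{r\le1\}$.
- A **proximal** query has arbitrary $h$. Then $sa$ minimizes $h(r(x))+\frac12\|x-y\|^2$. This covers all step sizes and all projections onto balls of $r$.

Exact replies exist for every norm. Indeed, let $x$ be the minimizer just described, and put $v=y-x$, $s=r(x)$ and $t=r^\circ(v)$. Since $(h\circ r)^*=h^*\circ r^\circ$, we have $h(s)+h^*(t)=\langle v,x\rangle\le st$. The Fenchel–Young inequality then gives $t\in\partial h(s)$ and $\langle v,x\rangle=st$. Take $a=x/s$ and $b=v/t$. If one denominator vanishes, choose the missing vector to satisfy (6).

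Fix $\eta\in(0,\frac12]$. A *coarse reply* is defined in the same way, with $\langle a,b\rangle\ge1-\eta$ in (6).

A *method* may be randomized, and its queries and output $\hat x$ are unrestricted. It makes at most $N$ calls for values and gradients of $l$, and at most $P,T,S$ exact calls of the three types. All four budgets are positive integers. A call may be a whole batch of simultaneous queries of one type. Coarse queries are free. We require only that each method have some finite bound $Q$, independent of the dimension, on its total number of queries.

The *minimax error* is the infimum over methods of the worst-case value of $\mathbb E F(\hat x)-F(x^*)$. The worst case is over dimensions, instances and oracles, where an oracle is a fixed map from queries to valid replies. Our upper bounds are deterministic and use one query per call.

### 2.2 Gradient Sliding

Sliding runs an accelerated outer loop and solves its proximal subproblems by an inner loop. The inner loop uses subgradients in [Lan, 2016], linear minimization in [Lan and Zhou, 2016], and polar operators in [Cheung and Lou, 2015]. Sums of two smooth functions are treated in [Lan and Ouyang, 2022] and [Kovalev *et al.*, 2022]. Inexact proximal steps are analyzed in [Schmidt *et al.*, 2011].

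Our inner loops use two published results.

**Fact 1** ([Jaggi, 2013], Theorem 2). *Let a convex differentiable function have curvature constant $C_f$ on a compact convex set. With $m\ge3$ linear minimizations, the conditional gradient method finds a point whose Frank–Wolfe duality gap is at most $7C_f/m$.*

**Fact 2** ([Kim and Fessler, 2021]). *Let $\phi$ be convex and $L_\phi$-smooth with minimizer $w^*$. Starting from $w_0$, run $m$ accelerated gradient steps and then $m$ steps of the method OGM-G. The result satisfies $\|\nabla\phi(w)\|\le CL_\phi\|w_0-w^*\|/m^2$.*

### 2.3 Existing Lower Bounds

The gradient and subgradient bounds are classical [Nemirovski and Yudin, 1983]. For linear minimization, [Jaggi, 2013] and [Lan, 2013] prove the order $1/T$ for methods that output convex combinations of oracle answers. [Pokutta, 2026a] proves it for unrestricted randomized methods, even on smooth sets. The smooth instances in these three papers are each solved by one projection. Strongly convex sets are treated in [Grimmer and Liu, 2026] and [Pokutta, 2026b], and the former asks how the linear minimization and gauge models are related.

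Proximal lower bounds for sums of unknown functions are due to [Woodworth and Srebro, 2016]. They do not allow a much larger budget of calls to a cheaper oracle. [Garber, 2026] studies a weakened proximal oracle, while [Combettes and Pokutta, 2021] and [Woodstock, 2025] compare the costs of individual projections and linear minimizations. We know of no earlier tight bound with separate budgets for several oracles of the same regularizer.

We borrow the standard device of hiding random directions that are revealed one at a time, as in [Woodworth and Srebro, 2016]. The construction of the norms is new.

## 3 The Proposed Lower Bound

### 3.1 One Family of Norms for All Three Oracles

Fix $0<\mu\le L/4$, and put

$$q=\sqrt{\mu/L},\qquad \omega=\sqrt{\mu L},\qquad 
\Delta=\min\left\{\mu R^2,\ \eta\Lambda,\ \frac{M^2}{L},\ \frac{LD^2}{T},\ \frac{M^2}{\mu S}\right\}. \tag{7}$$

We first choose a hidden solution $x^*$ and its dual vector $g^*=-\nabla l(x^*)$, and then build a norm with $g^*\in\partial r(x^*)$. At each stage we add *decoys* to the unit ball, the dual ball, or both. These are shifted copies of the remaining candidates for $x^*$ or $g^*$. A query that is nearly orthogonal to the next hidden direction prefers a decoy to every true candidate.

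Dividing $F$ by $\Lambda$ and rescaling queries and replies, we assume $\Lambda=1$ in the construction and its proofs.

**Construction Description:**

*Step 1: The schedule.* In the time interval $(0,3]$, place a proximal stage at each multiple of $1/P$, a polar stage at each multiple of $1/T$, and a subgradient stage at each multiple of $1/S$. Number these $J=3(P+T+S)$ stages in order of time, breaking ties arbitrarily.

The exact calls of any method can be assigned online to stages. Start at time $0$, and for each call move to the first stage of its type at a strictly later time. A call advances time by at most the reciprocal of its budget, so time never exceeds $3$.

Let $\pi_j$ equal $24q$, $1/T$ or $1/S$ according as stage $j$ is proximal, polar or subgradient. Define

$$E_0=10^{-4}\Delta,\qquad E_j=\frac{E_{j-1}}{1+\pi_j},\qquad \nu_j=\frac{\pi_jE_j}{\mu}\quad(1\le j\le J),\qquad \nu_{J+1}=\frac{E_J}{\mu}.$$

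Then

$$\mu\sum_{k>j}\nu_k=E_j\quad(0\le j\le J),\qquad E_J\ge e^{-6-72qP}E_0. \tag{8}$$

*Step 2: The hidden solution.* Split $\mathbb R^{n}$, $n=(J+1)d$, into $J+1$ blocks of size $d$. The integer $d$ will be chosen last. Independently for each $j$, let $u_j$ be a uniformly random coordinate vector in block $j$. Put

$$\xi^*=\sum_{j=1}^{J+1}\sqrt{\nu_j}\,u_j.$$

Let $Z_j$ be the finite set of possible values of $\xi^*$ given $u_1,\dots,u_j$.

Take $\mathcal X=\mathbb R\times\mathbb R^n\times\mathbb R^n$ and $R'=3R/4$. The loss is the fixed quadratic

$$l(x^0,x^1,x^2)=\frac\mu2(x^0-R')^2-\frac{1+2E_0}{R'}x^0+\frac\mu2\|x^1\|^2+\frac L2\|x^2\|^2.$$

For $\xi\in Z_0$, define

$$x(\xi)=(R',\xi,q\xi),\qquad g(\xi)=-\nabla l(x(\xi))=\Big(\frac{1+2E_0}{R'},-\mu\xi,-\omega\xi\Big).$$

Set $x^*=x(\xi^*)$ and $g^*=g(\xi^*)$. By (7) and (8), $\|\xi\|\le R/100$ and $\omega\|\xi\|\le M/100$. With (4), this gives

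$$\|x(\xi)\|\le R\le D/2,\qquad\|g(\xi)\|\le3M/4. \tag{9}$$

Moreover, $\langle x(\xi),g(\zeta)\rangle=1+2E_0-2\mu\langle\xi,\zeta\rangle$. Hence

$$\langle x^*,g^*\rangle=1,\qquad 1\le\langle x(\xi),g(\zeta)\rangle\le1+2E_j\quad(\xi,\zeta\in Z_j,\ j\le J). \tag{10}$$

*Step 3: Candidates and decoys.* Set

$$\theta=\frac1{J+1}\min\Big\{\frac D{10},\frac M{10},\frac{E_J}{D+M}\Big\},\qquad\sigma=\frac{\theta}{D+M}.$$

Neither number depends on $d$. For $0\le j\le J+1$, define the padded candidate sets

$$X_j=x(Z_j)+(J+1-j)\theta\mathbb B,\qquad G_j=g(Z_j)+(J+1-j)\theta\mathbb B.$$

They satisfy $X_j\subset D\mathbb B$, $G_j\subset M\mathbb B$ and, for $j\ge1$,

$$X_j+\theta\mathbb B\subset X_{j-1},\qquad G_j+\theta\mathbb B\subset G_{j-1}. \tag{11}$$

For $1\le j\le J$, put $n_j^\pm=(0,u_j,\pm u_j)$, $\lambda_j=6E_j/\sqrt{\nu_j}$ and $\alpha_j=\lambda_j/\omega$. The decoy sets are

$$\widetilde X_j=\bigcup_\pm\Big(X_j+\tfrac\theta2\mathbb B\pm\alpha_jn_j^\pm\Big)\quad\text{at polar and proximal stages},$$

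$$\widetilde G_j=\bigcup_\pm\Big(G_j+\tfrac\theta2\mathbb B-\lambda_jn_j^\pm\Big)\quad\text{at subgradient and proximal stages}.$$

Each is empty at the remaining stages. Finally, define the cone

$$\mathcal N_j=\{y:\ |\langle y,n_j^+\rangle|\le\sigma\|y\|\ \text{ and }\ |\langle y,n_j^-\rangle|\le\sigma\|y\|\}.$$

*Step 4: Growing the two balls.* For a set $U$, write $U^\circ=\{y:|\langle y,v\rangle|\le1\text{ for all }v\in U\}$. Call a pair $(A,B)$ *$j$-admissible* if $A\subset D\mathbb B$, $B\subset M\mathbb B$, and

$$|\langle a,b\rangle|\le1\quad\text{on }\ (A\times B)\cup(X_j\times B)\cup(A\times G_j).$$

Its *saturation* is

$$A_j=D\mathbb B\cap(B\cup G_j)^\circ,\qquad B_j=M\mathbb B\cap(A_j\cup X_j)^\circ.$$

These sets are symmetric, convex and compact, and they contain $A$ and $B$ respectively. Since $B\subset B_j\subset A_j^\circ$, we may replace $B$ by $B_j$ in the formula for $A_j$. Since $DM\ge1$, we also have $M^{-1}\mathbb B\subset A_j$ and $D^{-1}\mathbb B\subset B_j$. The Euclidean constraints therefore become redundant:

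$$A_j=(B_j\cup G_j)^\circ,\qquad B_j=(A_j\cup X_j)^\circ. \tag{12}$$

We define $(A_j,B_j)$ recursively by saturating the following pairs.

| Stage | $A$ | $B$ |
|---|---|---|
| $0$ | $(1-\eta)X_0$ | $(1-\eta)G_0$ |
| $1\le j\le J$ | $(A_{j-1}\cap\mathcal N_j)\cup(1-\eta)X_j\cup\widetilde X_j$ | $(B_{j-1}\cap\mathcal N_j)\cup(1-\eta)G_j\cup\widetilde G_j$ |
| $J+1$ | $A_J\cup\{x^*\}$ | $B_J\cup\{g^*\}$ |

The sets $A_j,B_j$ depend only on $u_1,\dots,u_j$. The regularizer $r$ is the norm with unit ball $A_{J+1}$.

**Complexity Analysis:**

**Lemma 1.** *Every pair in the table is admissible for its stage. The dual unit ball of $r$ is $B_{J+1}$. The instance satisfies (3), with $r(x^*)=1$ and $g^*\in\partial r(x^*)$.*

*Proof.* We first bound the shifts. By definition,

$$\alpha_j^2=\frac{36E_j}{L\pi_j},\qquad\lambda_j^2=\frac{36\mu E_j}{\pi_j}.$$

By (7), $\alpha_j\le0.06D$ at polar stages and $\lambda_j\le0.06M$ at subgradient stages. At proximal stages,

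$$\alpha_j^2=\tfrac32qE_j/\mu\le10^{-4}R^2,\qquad\lambda_j^2=\tfrac32qLE_j\le10^{-4}M^2.$$

So the primal shifts that are used have length at most $D/10$, and the dual shifts at most $M/10$. With (9), this gives the Euclidean bounds required for admissibility. It also gives

$$\sigma\alpha_j<\theta/2\ \text{ if }\widetilde X_j\ne\emptyset,\qquad\sigma\lambda_j<\theta/2\ \text{ if }\widetilde G_j\ne\emptyset. \tag{13}$$

Now let $1\le j\le J$, and assume that stage $j-1$ is admissible. Consider a retained vector $a\in A_{j-1}\cap\mathcal N_j$. Its products with $B_{j-1}$, $G_j$ and $(1-\eta)G_j$ have absolute value at most $1$ by (11) and (12). If $b\in\widetilde G_j$ is obtained from $g\in G_j$, then

$$|\langle a,b\rangle|\le|\langle a,g\rangle|+(\theta/2+\sigma\lambda_j)\|a\|\le|\langle a,g\rangle|+\theta\|a\|\le1.$$

The last step uses $g+\theta\mathbb B\subset G_{j-1}$. The same argument handles retained vectors of $B_{j-1}$.

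It remains to check products among candidates and decoys. Ignore the padding for the moment. For $\xi,\zeta\in Z_j$,

$$\langle x(\xi),-\lambda_jn_j^\pm\rangle=\langle\pm\alpha_jn_j^\pm,g(\zeta)\rangle=-6E_j(1\pm q)\in[-9E_j,-3E_j].$$

Both factors can be shifted only at a proximal stage. There the product of the two shifts has absolute value at most

$$2\alpha_j\lambda_j=\frac{72E_j^2}{\omega\nu_j}=3E_j. \tag{14}$$

By (10), a product with one or two shifts lies in $[1-21E_j,\,1-E_j]$. Padding changes any product by at most $(J+1)\theta(D+M)\le E_j$. Thus a decoy paired with a candidate or another decoy gives a product in $[0,1]$, and a factor $1-\eta$ preserves this.

A product of two candidates lies in $[0,1+3E_j]$. In the admissibility condition it always carries at least one factor $1-\eta$, and $(1-\eta)(1+3E_j)\le1$. This last argument also covers stage $0$.

Stage $J+1$ is admissible because $X_{J+1}=\{x^*\}\subset X_J$, $G_{J+1}=\{g^*\}\subset G_J$ and $\langle x^*,g^*\rangle=1$. At this stage (12) says that $A_{J+1}$ and $B_{J+1}$ are polar to each other. They contain $x^*$ and $g^*$, so $r(x^*)=1$ and $g^*\in\partial r(x^*)$. Hence $x^*$ minimizes $F$. Finally, (9) and $M^{-1}\mathbb B\subset A_{J+1}\subset D\mathbb B$ give (3). ∎

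A *level-$j$ reply*, exact or coarse, is defined like a reply, with the two norm constraints in (6) replaced by $a\in A_j$ and $b\in B_j$.

**Lemma 2.**
*a) For $0\le j\le J$, every query has a coarse level-$j$ reply.*

*b) For $1\le j\le J$, every query $(y,h)$ of the type of stage $j$ with $y\in\mathcal N_j$ has an exact level-$j$ reply.*

*Proof.* Let $\bar r$ be the norm with unit ball $A_j$.

a) Take an exact reply $(a,\bar b,s,\bar t)$ for $\bar r$ to the query $(y,(1-\eta)h)$. Put $b=(1-\eta)\bar b$ and $t=\bar t/(1-\eta)$. Then (5) holds for $(y,h)$, and $\langle a,b\rangle=1-\eta$. Since $\bar b\in A_j^\circ$ and $(1-\eta)X_j\subset A_j$, we have $b\in(A_j\cup X_j)^\circ=B_j$.

b) Take an exact reply $(a,b,s,t)$ for $\bar r$ to $(y,h)$. Then $a\in A_j$ and $b\in A_j^\circ$. Suppose that $b\notin B_j$.

By (12) and the bipolar theorem, $A_j^\circ$ is the convex hull of $B_j\cup G_j\cup(-G_j)$. A convex representation of $b$ must therefore give positive weight to a point of $\pm G_j$. All points of $A_j^\circ$ have product at most $1$ with $a$, while $\langle a,b\rangle=1$. Hence

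$$\langle\varepsilon_1a,g\rangle=1\quad\text{for some }g\in G_j\text{ and }\varepsilon_1\in\{-1,1\}.$$

The second identity in (12) shows that $b\notin X_j^\circ$. Hence

$$\langle\varepsilon_2b,x\rangle>1\quad\text{for some }x\in X_j\text{ and }\varepsilon_2\in\{-1,1\}.$$

If $\widetilde G_j\neq\emptyset$, both vectors $g+\frac\theta2\varepsilon_1a/\|a\|-\lambda_jn_j^\pm$ lie in $B_j$. Their products with $\varepsilon_1a$ are at most $1$, so (13) gives

$$\varepsilon_1\langle a,n_j^\pm\rangle>\sigma\|a\|\quad\text{for both signs}. \tag{15}$$

If $\widetilde X_j\ne\emptyset$, both vectors $x+\frac\theta2\varepsilon_2b/\|b\|\pm\alpha_jn_j^\pm$ lie in $A_j$. In the same way,

$$\mp\varepsilon_2\langle b,n_j^\pm\rangle>\sigma\|b\|\quad\text{for both signs}. \tag{16}$$

At a subgradient stage $y=sa$, and (15) contradicts $y\in\mathcal N_j$. At a polar stage $y=tb$, and (16) does so. At a proximal stage both inequalities hold. Choose the sign for which $\mp\varepsilon_2=\varepsilon_1$. Then

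$$\varepsilon_1\langle y,n_j^\pm\rangle>\sigma(s\|a\|+t\|b\|)\ge\sigma\|y\|,$$

again a contradiction. Thus $b\in B_j$. ∎

**Theorem 1.** *Let $0<\mu\le L/4$, and fix $P,T,S,Q$. There are a quadratic loss with Hessian eigenvalues $\mu$ and $L$, and a finite family of norms with oracles satisfying (3), with the following property. Every method with these budgets, even if it knows the loss, satisfies on some member of the family*

$$\Pr\Big[\mu\|\hat x-x^*\|^2\ge10^{-7}\Delta\,e^{-72P\sqrt{\mu/L}}\Big]\ge\frac12. \tag{17}$$

*Proof.* *The oracle.* For each exact or coarse query and each $0\le i\le J$, select one level-$i$ reply of the requested accuracy whenever one exists. Let the selection depend only on the query and on $u_1,\dots,u_i$. The oracle returns the selected reply of the smallest level $i$ for which

$$a,b\in\mathcal N_{i+1}\cap\dots\cap\mathcal N_J. \tag{18}$$

Such vectors are retained at all later stages, so the reply is valid for $r$. If no level qualifies, the oracle returns any fixed exact reply for $r$.

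*A simulation.* Fix a deterministic method and draw $u_1,\dots,u_{J+1}$ at random. Keep a counter $j$, initially $0$. When the method issues an exact call, advance the counter to the stage assigned in Step 1. Coarse calls leave it unchanged. Answer each query by the rule above with $J$ replaced by $j$, and abort with output $0$ if no level qualifies. Everything produced while the counter is below $k$ depends only on $u_1,\dots,u_{k-1}$.

Call the simulation *bad* if, for some $k\le J$, a query vector $y$ or a reply vector $a$ or $b$ is produced while the counter is below $k$ and lies outside $\mathcal N_k$. For a fixed vector $v$,

$$\mathbb E\big[\langle v,n_k^+\rangle^2+\langle v,n_k^-\rangle^2\big]\le2\|v\|^2/d.$$

Markov's inequality gives $\Pr[v\notin\mathcal N_k]\le2/(d\sigma^2)$. Conditioning on $u_1,\dots,u_{k-1}$ and taking a union bound, we find that the simulation is bad with probability at most $6QJ/(d\sigma^2)$.

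Suppose that it is not bad. Each exact query that moves the counter to $j$ lies in $\mathcal N_j$. By Lemma 2, level $j$ therefore qualifies for every query answered at counter $j$, and the simulation never aborts. A level rejected by the simulation is also rejected by the true oracle. The accepted reply satisfies (18), because its vectors lie in $\mathcal N_k$ for every $k>j$. By induction on the calls, the simulated run equals the true run.

*The error.* The simulated output is independent of $u_{J+1}$. Given $u_1,\dots,u_J$, the $d$ possible solutions are at mutual distance at least $\sqrt{2\nu_{J+1}}$. So, except with probability $1/d$, its squared distance to $x^*$ is at least $\nu_{J+1}/2$.

Choose $d$ with $6QJ/(d\sigma^2)+1/d\le\frac12$. With probability at least $\frac12$, the true output then satisfies $\mu\|\hat x-x^*\|^2\ge E_J/2$. By (8), this implies the event in (17). For a randomized method, average over its seed and then fix a member of the finite family. ∎

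**Discussion:**

The quantity $E_j$ measures the part of the solution that is still hidden. The radius $D$ limits the primal shifts, which sets the rate of a polar stage. The Lipschitz constant $M$ plays the same role for a subgradient stage. A proximal stage needs both shifts, and their product (14) sets the rate $24\sqrt{\mu/L}$.

The point $x^*$ also minimizes $l+h\circ r$ for every $h$ as in Section 2.1 with $1\in\partial h(\Lambda)$. Theorem 1 therefore covers generalized gauge regularizers of the form used in [Cheung and Lou, 2015], including the constraint $r(x)\le\Lambda$. Also, taking equality in (4) gives hard norms within a factor $4$ of a multiple of the Euclidean norm.

### 3.2 Gradient Evaluations

The order of the gradient lower bound is classical. We derive it from Theorem 1 so that it holds in exactly our model.

**Corollary 1.** *Let $0<\mu\le L/16$. Every method with $N$ gradient calls, even if it knows $r$, has an instance in the class with $\mu$-strongly convex loss on which*

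$$\mathbb E\|\hat x-x^*\|^2\ge cR^2e^{-144N\sqrt{\mu/L}}.$$

*Proof.* Apply Theorem 1 with $L/4$ and $R/2$ in place of $L$ and $R$, with $P=N$ and $T=S=1$. Take auxiliary values of $\Lambda,D,M$ so large that $\Delta=\mu R^2/4$. Denote the loss by $l_0$, its Hessian by $H$, the norms by $r_u$ and the solutions by $x_u$.

Put $\tau=2/L$ and $\Psi(x)=x-\tau\nabla l_0(x)$. The matrix $I-\tau H$ has eigenvalues in $[\frac12,1]$. Let $l_1$ be a quadratic with $\nabla l_1=\nabla l_0\circ\Psi^{-1}$. Its Hessian $H(I-\tau H)^{-1}$ has eigenvalues in $[\mu,L/2]$. The Moreau envelope

$$e_u(z)=\min_x\Big\{r_u(x)+\frac1{2\tau}\|x-z\|^2\Big\}$$

is convex and $L/2$-smooth, and $\nabla e_u(\Psi(x_u))=-\nabla l_0(x_u)$. Consequently $f_u(z)=(l_1+e_u)(z+\Psi(0))$ is $\mu$-strongly convex and $L$-smooth. Its minimizer is $z_u=(I-\tau H)x_u$, of norm at most $R/2$.

Return to the original parameters. With one extra scalar variable $z^0$, set

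$$r(z^0,z)=\frac\Lambda R\max\{|z^0|,\|z\|\},\qquad l(z^0,z)=\frac L2\Big(z^0-\frac R2\Big)^2-\frac\Lambda Rz^0+f_u(z).$$

The solution is $(R/2,z_u)$, and (3) follows from (4). A value and gradient of $l$ can be computed with one proximal query to $r_u$. An estimate of $z_u$ gives an estimate of $x_u$ with at most twice the error. The claim now follows from (17). ∎

## 4 The Matching Algorithm

### 4.1 Sliding with Any One Oracle

**Algorithm Description:**

The outer loop minimizes $\Phi=f+\psi$, where $f$ is convex and $L_f$-smooth and $\psi$ is convex.

**Algorithm 1** Sliding outer loop

**Require:** $x_0=y_0$, $K$, $\gamma_k=2/(k+1)$, $\beta_k=4L_f/k$. For $k=1,\dots,K$:

1. $z_k=(1-\gamma_k)y_{k-1}+\gamma_kx_{k-1}$.
2. $p_k=x_{k-1}-\nabla f(z_k)/\beta_k$.
3. Obtain $(w_k,v_k)$ from the inner loop.
4. $y_k=(1-\gamma_k)y_{k-1}+\gamma_kw_k$ and $x_k=p_k-v_k/\beta_k$.

**Ensure:** $y_K$.

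For a fixed comparison point $\bar x$, the inner loop must guarantee

$$\psi(y_k)\le(1-\gamma_k)\psi(y_{k-1})+\gamma_k\big[\psi(\bar x)+\langle v_k,w_k-\bar x\rangle+\delta_k\big], \tag{19}$$

$$\|w_k-x_k\|^2\le\tfrac12\|w_k-x_{k-1}\|^2. \tag{20}$$

When the regularizer is weak, we apply this loop to two coupled copies of the variable, following [Thekumparampil *et al.*, 2020]. We then handle the loss by gradient-norm minimization, following [Kovalev *et al.*, 2022].

**Convergence Analysis:**

**Lemma 3.** *Under (19) and (20),*

$$\Phi(y_K)-\Phi(\bar x)\le\frac{4L_f\|x_0-\bar x\|^2}{K^2}+\frac2{K(K+1)}\sum_{k=1}^Kk\delta_k. \tag{21}$$

*Proof.* Smoothness and convexity give

$$f(y_k)\le(1-\gamma_k)f(y_{k-1})+\gamma_k\big[f(\bar x)+\langle\nabla f(z_k),w_k-\bar x\rangle\big]+\frac{L_f\gamma_k^2}2\|w_k-x_{k-1}\|^2.$$

Add (19), and use $\nabla f(z_k)+v_k=\beta_k(x_{k-1}-x_k)$ with the identity

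$$2\langle x_{k-1}-x_k,w_k-\bar x\rangle=\|x_{k-1}-\bar x\|^2-\|x_k-\bar x\|^2+\|w_k-x_k\|^2-\|w_k-x_{k-1}\|^2.$$

By (20) and $2L_f\gamma_k\le\beta_k$, the terms containing $w_k$ have a nonpositive sum. Subtract $\Phi(\bar x)$, multiply by $k(k+1)/2$ and telescope. ∎

**Theorem 2.** *Put $L_\epsilon=\min\{L,M^2/\epsilon\}$. Suppose that $\|x_0-x^*\|\le R_0\le D$ and $0<\epsilon\le L_\epsilon R_0^2$. An $\epsilon$-solution of (1) can be found with $O(\sqrt{LR_0^2/\epsilon})$ gradient calls and any one of the following:*

*a) $O(\sqrt{L_\epsilon R_0^2/\epsilon})$ proximal calls;*

*b) $O(L_\epsilon D^2/\epsilon)$ polar calls;*

*c) $O(M^2R_0^2/\epsilon^2)$ subgradient calls.*

*If the calls in a) are coarse, the error is at most $\epsilon+2\eta\Lambda$.*

*Proof.* *Inner loops for $r$.* Given $p$ and $\beta$, we find $w$ such that $v=\beta(p-w)$ satisfies

$$r(w)\le r(x^*)+\langle v,w-x^*\rangle+\delta. \tag{22}$$

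- An exact proximal call gives $\delta=0$.
- For a coarse proximal call, query $p$ with $h(s)=s/(\beta(1-\eta))$ and take $w=sa$, so that $v=\beta tb$. Then $\langle v,w\rangle\ge s\ge r(w)$ and $\langle v,x^*\rangle\le r(x^*)/(1-\eta)$. This gives $\delta=2\eta\Lambda$.
- With $m$ polar calls, apply Fact 1 to $\rho+\frac\beta2\|w-p\|^2$ on $\{(w,\rho):r(w)\le\rho\le\Lambda\}$. Each linear subproblem is solved by $(0,0)$ or $(\Lambda a,\Lambda)$, where $a$ is the polar reply to the current $v$. The curvature constant is at most $4\beta D^2$. Testing the gap at $(x^*,r(x^*))$ gives $\delta=28\beta D^2/m$.
- With $m$ subgradient calls, apply Fact 1 to $\frac1{2\beta}\|v-\beta p\|^2$ on $\{r^\circ\le1\}$, as in the duality of [Bach, 2015]. Each linear subproblem is solved by a subgradient at $w=p-v/\beta$, and the gap is $r(w)-\langle v,w\rangle$. The curvature constant is at most $4M^2/\beta$. Since $\langle v,x^*\rangle\le r(x^*)$, we get $\delta=28M^2/(\beta m)$.

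With $p=p_k$ and $\beta=\beta_k$, each option has $x_k=w_k$, so (20) holds. Convexity and (22) give (19) for $r$.

*The case $L_\epsilon=L$.* Use Algorithm 1 with $f=l$, $\psi=r$, $L_f=L$ and $\bar x=x^*$.

*The case $L_\epsilon<L$.* Use two blocks, with

$$f(x',x'')=\frac{L_\epsilon}2\|x'-x''\|^2,\qquad\psi(x',x'')=r(x')+l(x''),\qquad L_f=2L_\epsilon.$$

Start at $(x_0,x_0)$ and take $\bar x=(x^*,x^*)$, so that $\Phi(\bar x)=F(x^*)$. Since $r$ is $M$-Lipschitz,

$$F(x'')\le\Phi(x',x'')+\frac{M^2}{2L_\epsilon}=\Phi(x',x'')+\frac\epsilon2.$$

Conditions (19) and (20) can be checked block by block, and the first block is handled above. In the second block, dropping primes, consider

$$\phi(w)=\gamma_k^{-1}l\big((1-\gamma_k)y_{k-1}+\gamma_kw\big)+\frac{\beta_k}2\|w-p_k\|^2.$$

This function is $\beta_k$-strongly convex and $(2\beta_kL/L_\epsilon)$-smooth. Let $w^*$ be its minimizer. By Fact 2, $O(\sqrt{L/L_\epsilon})$ gradients give $w_k$ with

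$$\|\nabla\phi(w_k)\|\le\tfrac14\beta_k\|x_{k-1}-w^*\|.$$

Take $v_k=\nabla l(y_k)$. Convexity of $l$ gives (19) with zero error. Since $\nabla\phi(w_k)=\beta_k(w_k-x_k)$, both $\|w_k-x_k\|$ and $\|w_k-w^*\|$ are at most $\frac14\|x_{k-1}-w^*\|$. Hence $\|w_k-x_k\|\le\frac13\|w_k-x_{k-1}\|$, which gives (20).

*Counting calls.* In both cases $L_\epsilon\le L_f\le2L_\epsilon$. Choose $K=\Theta(\sqrt{L_\epsilon R_0^2/\epsilon})$ so that the first term of (21) is at most $\epsilon/4$. This gives the gradient count, part a) and its coarse version.

The second term of (21) is $O(L_\epsilon D^2/(Km))$ for polar calls and $O(M^2K/(L_\epsilon m))$ for subgradient calls. It can be made at most $\epsilon/4$ with

$$Km=O(K+L_\epsilon D^2/\epsilon)\qquad\text{or}\qquad Km=O(K+M^2R_0^2/\epsilon^2),$$

respectively. The additive $K$ is absorbed because $K=O(L_\epsilon R_0^2/\epsilon)$. ∎

### 4.2 Minimax Rates

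**Theorem 3.** *For all positive parameters satisfying (4), all $\eta\in(0,\frac12]$ and all positive integers $N,P,T,S$, the minimax error is given by (2), with absolute constants.*

*Proof.* *Lower bound.* Let $\epsilon$ be the minimum of the six terms in (2). Then

$$\epsilon\le\min\{L_\epsilon R^2/P^2,\ L_\epsilon D^2/T,\ M^2/L_\epsilon\}.$$

Apply Theorem 1 with $L_\epsilon$ in place of $L$ and with $\mu=\epsilon/(4R^2)$. We have $\mu\le L_\epsilon/(4P^2)$ and $M^2/(\mu S)\ge4\epsilon$. Thus $\Delta=\epsilon/4$, and the exponential in (17) is at least $e^{-36}$. Since $F(\hat x)-F(x^*)\ge\frac\mu2\|\hat x-x^*\|^2$, the minimax error is at least $c\epsilon$.

Corollary 1 with $\mu=L/(16N^2)$ gives the lower bound $cLR^2/N^2$. The larger of the two bounds is at least half their sum.

*Upper bound.* Now let $\epsilon$ be a sufficiently large constant times the whole expression in (2). If $\epsilon\le L_\epsilon R^2$, apply Theorem 2 from $x_0=0$, using the oracle that attains the minimum. All budgets are respected.

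Otherwise $\epsilon>LR^2$ or $\epsilon>MR$. In the first case, output $0$. Smoothness and $\langle-\nabla l(x^*),x^*\rangle=r(x^*)$ give $F(0)-F(x^*)\le LR^2/2$. In the second case, run $N$ accelerated projected gradient steps on $l$ over $R\mathbb B$. The error is $O(LR^2/N^2)+MR$. ∎

**Corollary 2.** *Let gradient, proximal, polar and subgradient calls have positive prices $c_N,c_P,c_T,c_S$, and let coarse calls be free. For $\epsilon\le c\min\{\eta\Lambda,LR^2\}$, the least worst-case cost of expected error $\epsilon$ is*

$$\Theta\left(c_N\sqrt{\frac{LR^2}\epsilon}+\min\left\{c_P\sqrt{\frac{L_\epsilon R^2}\epsilon},\ c_T\frac{L_\epsilon D^2}\epsilon,\ c_S\frac{M^2R^2}{\epsilon^2}\right\}\right).$$

*Proof.* Theorem 2 gives the upper bound. A method of cost $W$ respects the budget $P=\max\{1,\lfloor W/c_P\rfloor\}$, and similarly for $N,T,S$. By Theorem 3, both $LR^2/N^2$ and some term of the minimum in (2) are $O(\epsilon)$. For small enough $c$, neither of these terms can be $\eta\Lambda$ or have budget $1$. Solving for the two budgets gives the lower bound. ∎

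**Theorem 4.** *Restrict the class to $\mu$-strongly convex losses, where $16\mu\le L$ and $L\mu R^2\le M^2$. With $q$ and $\Delta$ as in (7), the minimax value $\mathcal E$ of $\mathbb E\,\mu\|\hat x-x^*\|^2$ satisfies*

$$c\big(\mu R^2e^{-CqN}+\Delta e^{-CqP}\big)\le\mathcal E\le C\big(\mu R^2e^{-cqN}+\Delta e^{-cqP}\big).$$

*Proof.* Theorem 1 and Corollary 1 give the lower bound.

For the upper bound, restart Theorem 2 with $R_i^2=2^{-i}R^2$ and $\epsilon_i=\mu R_i^2/8$. Here $L_{\epsilon_i}=L$. By strong convexity, an error of at most $2\epsilon_i$ puts the next starting point within $R_{i+1}$ of $x^*$. Phase $i$ uses $O(1/q)$ gradients and any one of the following:

- $O(1/q)$ exact proximal calls;
- $O(LD^2/(\mu R_i^2))$ polar calls;
- $O(M^2/(\mu^2R_i^2))$ subgradient calls;
- only coarse calls, provided that $\mu R_i^2\ge16\eta\Lambda$.

The polar and subgradient costs grow geometrically. The best of the last three options therefore reaches $\mu R_i^2=O(\Delta)$ within its budget. Then run $\lfloor cqP\rfloor$ further phases with exact proximal calls. If the gradient budget runs out earlier, at least $\lfloor cqN\rfloor$ phases have been completed. Return the output of the last completed phase, or $0$ if there is none. ∎

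**Discussion:**

Corollary 2 gives an exchange rate between PG and GCG. For small $\epsilon$, one proximal call is worth $\Theta\big((D/R)^2\sqrt{LR^2/\epsilon}\big)$ polar calls, which is the order of the inner loop length in sliding. Until the proximal budget reaches a constant fraction of what PG needs on its own, it does not change the order of the polar calls required.

Approximation has a threshold at $\eta\asymp\epsilon/\Lambda$. Below it, coarse proximal calls can replace exact ones. Above it, free coarse calls of all three types leave the order of the exact complexity unchanged.

Theorem 4 identifies where mixing pays. Polar, subgradient or coarse calls provide a warm start of quality $\Delta$, and proximal calls then reduce the error geometrically. No other interleaving improves on this, apart from constants in front and in the exponents.

## 5 Conclusion

We have determined the joint complexity of gradient, proximal, polar and subgradient calls for norm-regularized smooth convex minimization. For convex losses, sliding with the most cost-effective oracle is optimal among all hybrid methods. For strongly convex losses, a warm start followed by proximal steps is optimal in the sense of Theorem 4.

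These are worst-case results for black-box norms in high dimension, with tie-breaking chosen by the oracle. They leave room for gains that use the structure of a particular regularizer or a fixed dimension.
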